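# When Soft Orthogonality Is Exact: Second-Order Stationary Points of Orthogonally Regularized LoRA

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparsified orthogonal fine-tuning (SOFT) penalizes the off-diagonal Gram entries of the two low-rank adaptation (LoRA) matrices and uses products of column and row norms as approximate singular values. We ask how much approximation error remains once the regularized loss has been optimized, and show that under explicit conditions none does. For any twice continuously differentiable task loss and any rank $r<\min(d,\ell)$, every second-order stationary point is exactly a singular value decomposition (SVD) of the $d\times\ell$ update, provided that the penalty weight exceeds one quarter of the $(\min(d,\ell)-r)$-th largest eigenvalue of the task Hessian. For every positive weight, the same conclusion holds if $r\le3$ or if the rank components are not strongly correlated. No convexity, spectral gap, or full-rank condition is needed. We extend the result to approximately stationary points with a bound polynomial in $r$. We also show that the penalty introduces no bias when the singular values are distinct. First-order stationarity does not suffice at any penalty weight.

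**Index Terms**—Low-rank adaptation, orthogonal regularization, exact penalty, optimization landscape, singular value decomposition.

## I. Introduction

Low-rank adaptation (LoRA) [1] writes a weight update as a product $BA$, that is, as a sum of $r$ rank-one components. When only part of the update can be transmitted, one needs to know which components matter. The task loss does not answer this question, because the transformation $(B,A)\mapsto(BZ,Z^{-1}A)$ changes the components while preserving their sum.

Kim and Choi [2] proposed sparsified orthogonal fine-tuning (**SOFT**) for this purpose in wireless federated learning. SOFT adds the squared off-diagonal entries of $B^{\mathsf T}B$ and $AA^{\mathsf T}$ to the loss, and scores each component by the product of its column and row norms. If both Gram matrices are diagonal, the scores are the singular values of $BA$. In [2], the scores are treated as approximations, and near-orthogonality is supported experimentally. A related penalty, with identity targets and a third factor, appears in AdaLoRA [3].

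Quadratic penalties usually leave a constraint violation at every finite weight [4, Ch. 17]. Here, global minimizers have no violation, since every product has an orthogonal factorization. However, this says little about the points that local optimization finds. The penalty is a nonconvex quartic, and the group of transformations $Z$ is not compact. Indeed, we exhibit non-orthogonal stationary points at every weight. The relevant question is whether a non-orthogonal point can be a local minimum or, more generally, a second-order stationary point (SOSP).

Existing landscape results do not settle this question. Ha, Liu, and Barber [5] showed that SOSPs of an unregularized factorization are fixed points of projected gradient descent. Later analyses of LoRA with weight decay or balancing give global optimality under restricted strong convexity and further conditions [6], [7], building on [8]. These objectives are invariant under rotations of the components, so they cannot identify individual singular directions. The same holds for uniformly regularized linear autoencoders [9].

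Individual directions can be recovered by non-uniform weight decay, which shrinks the solution [10], or by nested losses [10], [11]. Those guarantees concern the quadratic reconstruction loss with distinct eigenvalues. For general losses, recent methods impose orthogonality through the algorithm, using a small SVD after each step [12] or optimization over the Stiefel manifold [13]. Off-diagonal costs are also classical in joint diagonalization [14], [15], where all matrices undergo the same congruence. The two LoRA Gram matrices instead undergo mutually inverse ones. To our knowledge, no earlier result shows that an off-diagonal penalty forces an exact SVD at the SOSPs of a general loss.

**Contributions.** Our results are the following.

- We prove that the SOFT penalty vanishes at every SOSP once its weight exceeds an explicit threshold. For an $S$-smooth loss, any weight above $S/4$ suffices, and the actual threshold ignores the leading Hessian eigenvalues.
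- For every positive weight, we show that an SOSP is either exactly orthogonal or has strongly correlated components. The second alternative is impossible for $r\le3$.
- We bound the penalty and the score error at approximately stationary points, with no dependence on spectral gaps or condition numbers.
- We show that orthogonal SOSPs satisfy the guarantee of [5] for unregularized factorization. When their scores are distinct, they are SOSPs of the unregularized loss itself.

One case remains open: whether strongly correlated SOSPs exist for $r\ge4$ when the weight is at or below the threshold.

## II. System Model

**Table I: Notation**

| Notation | Description |
|---|---|
| $b_i$, $a_i^{\mathsf T}$ | Column $i$ of $B$ and row $i$ of $A$ |
| $G$, $H$ | Gram matrices $B^{\mathsf T}B$ and $AA^{\mathsf T}$ |
| $D$, $\Delta$ | Their diagonal parts, with entries $g_i$ and $h_i$ |
| $E$, $F$ | Their off-diagonal parts $G-D$ and $H-\Delta$ |
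| $s_i$ | Importance score $\sqrt{g_ih_i}$ |
| $\Gamma$ | Squared parameter norm $\operatorname{tr}G+\operatorname{tr}H$ |
| $[X,Y]$ | Commutator $XY-YX$ |

### A. Regularized Loss

Let $B\in\mathbb R^{d\times r}$ and $A\in\mathbb R^{r\times\ell}$, where $2\le r<m=\min(d,\ell)$. Let $f:\mathbb R^{d\times\ell}\to\mathbb R$ be a twice continuously differentiable task loss, which absorbs the pre-trained weights and the LoRA scaling factor. For a weight $\zeta>0$, the loss of [2] is

$$
L(B,A)=f(BA)+\zeta R(B,A),\qquad R=\|E\|_F^2+\|F\|_F^2. \tag{1}
$$

We write $L_0(B,A)=f(BA)$ and $M=BA$, and denote the $r$ largest singular values of $M$ by $\sigma_1\ge\dots\ge\sigma_r$. The components are labeled so that $s_1\ge\dots\ge s_r$. Both a client's loss and the weighted average of the client losses have the form (1).

### B. Stationarity and Curvature

A point is *$(\varepsilon,\gamma)$-stationary* if

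$$
\|\nabla L\|_F\le\varepsilon,\qquad \nabla^2L\succeq-\gamma I.
$$

An SOSP is a $(0,0)$-stationary point, and every local minimum is one. These conditions persist when some variables are frozen. Hence, if several layers are adapted, our results apply to each layer separately.

Let $\lambda_1\ge\dots\ge\lambda_{d\ell}$ be the eigenvalues of $\nabla^2f(M)$ at the point under consideration, and define

$$
S=\max(\lambda_1,0),\qquad S_r=\max(\lambda_{m-r},0).
$$

Then $S_r\le S$, and $S$ is at most any smoothness constant of $f$.

## III. Exactness of the Orthogonal Regularizer

### A. Second-Order Stationary Points

We use either of two conditions, each of which comes with a margin $\kappa\in(0,1]$.

- **(C1)** $\zeta>S_r/4$. In this case, we set $\kappa=(4\zeta-S_r)/(4\zeta+S_r)$.
- **(C2)** $G+H\succeq\frac{1+\kappa}{2}(D+\Delta)$ for some $\kappa\in(0,1]$.

**Theorem 1.** *Let $(B,A)$ be an SOSP of $L$. Suppose that (C1) holds, or (C2) holds, or $r\le3$. Then $R(B,A)=0$. Consequently, $s_i=\sigma_i$ for all $i$, and*

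$$
M=\sum_{i:\,s_i>0}s_i\,\frac{b_i}{\|b_i\|_2}\frac{a_i^{\mathsf T}}{\|a_i\|_2}
$$

*is an SVD of $M$.*

*Proof:* See *Appendix D*. ∎

By the Eckart–Young theorem [16], keeping the $k$ components with the highest scores then gives a best approximation of $M$ of rank at most $k$, for every $k$.

**Remark 1.** Condition (C1) does not involve the size of the task gradient or of the factors. It is also insensitive to outliers in the Hessian spectrum. For $d=\ell=768$ and $r=8$, it compares $4\zeta$ with the 760th largest eigenvalue.

**Remark 2.** Condition (C2) involves neither $f$ nor $\zeta$. Stack $b_i$ on $a_i$, discard the zero vectors, and normalize the rest. Then (C2) says that the Gram matrix of these unit vectors has smallest eigenvalue above $1/2$. Thus, however small $\zeta$ is, an SOSP that is roughly orthogonal in this sense is exactly orthogonal.

### B. Approximately Stationary Points

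Saddle-escaping methods such as [17] return approximately stationary points. The next theorem covers these points.

**Theorem 2.** *Let $(B,A)$ be $(\varepsilon,\gamma)$-stationary, and suppose that (C1) or (C2) holds. Then*

$$
R\le\frac{200\,r^4\,\Gamma}{\kappa}\max\left\{\left(\frac{\varepsilon}{4\zeta}\right)^{2/3},\ \frac{\gamma}{4\zeta}\right\}. \tag{2}
$$

*Moreover, every pair $(B,A)$ satisfies*

$$
\sum_{i=1}^r(s_i^2-\sigma_i^2)^2\le\Gamma^2R. \tag{3}
$$

*Proof:* See *Appendix D*. ∎

**Remark 3.** For bounded factors, as assumed in [2], Theorem 2 gives any desired score accuracy at polynomially small tolerances. It also applies under weight decay, since an SOSP of $L+\frac\omega2\Gamma$ is $(\omega\sqrt\Gamma,\omega)$-stationary for $L$. We do not claim exactness for $\omega>0$, or that a particular federated optimizer reaches these tolerances.

### C. Structure of the Proof

The proof has three steps. We first show that the two off-diagonal parts agree. We then express both as commutators with a single skew-symmetric matrix $T$. Finally, we rotate the components along $T$ while moving norm from $A$ to $B$. This preserves $M$ and decreases $R$ at second order.

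We may assume $\Gamma>0$. Replacing $L$ by $L(\sqrt\Gamma\,\cdot,\sqrt\Gamma\,\cdot)/(\zeta\Gamma^2)$ reduces the problem to $\zeta=\Gamma=1$. This divides $R$ by $\Gamma^2$ and preserves (C1), (C2), and $\kappa$. The stationarity conditions become $\|\nabla L\|_F\le4\bar\varepsilon$ and $\nabla^2L\succeq-4\bar\gamma I$, where, in terms of the original quantities,

$$
\bar\varepsilon=\frac{\varepsilon}{4\zeta\Gamma^{3/2}},\qquad
\bar\gamma=\frac{\gamma}{4\zeta\Gamma},\qquad
\delta=\max(\bar\varepsilon^{2/3},\bar\gamma). \tag{4}
$$

This subsection and Appendices A–C use this normalization and assume $\delta\le1$, so that $\bar\varepsilon\le\delta$.

The gradients are $\nabla_BL=\nabla f(M)A^{\mathsf T}+4BE$ and $\nabla_AL=B^{\mathsf T}\nabla f(M)+4FA$. As in the usual balancedness argument [8], the task gradient cancels in

$$
N:=GE-FH=\tfrac14\big(B^{\mathsf T}\nabla_BL-(\nabla_AL)A^{\mathsf T}\big),
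\qquad \|N\|_F\le\bar\varepsilon, \tag{5}
$$

where the bound is the Cauchy–Schwarz inequality. Since $N=E^2-F^2+DE-F\Delta$, we have

$$
N_{ii}=\sum_j(E_{ij}^2-F_{ij}^2),\qquad
N_{ij}-N_{ji}=(g_i-g_j)E_{ij}+(h_i-h_j)F_{ij}. \tag{6}
$$

For $X\in\mathbb R^{r\times r}$, let $\theta(t)=(Be^{tX},e^{-tX}A)$, and let $Q(X)$ be the coefficient of $t^2$ in $R(\theta(t))$. The task loss is constant on this curve, so

$$
Q(X)=\tfrac12\nabla^2L[\theta'(0),\theta'(0)]+\tfrac12\langle\nabla L,\theta''(0)\rangle
\ge-4\delta\|X\|_2^2, \tag{7}
$$

where we used $\|\theta'(0)\|_F\le\|X\|_2$ and $\|\theta''(0)\|_F\le\|X\|_2^2$. Finally, define

$$
W=E-F,\qquad P=E+F,\qquad U=\tfrac12(D+\Delta).
$$

**Lemma 1.** *We have*

$$
\big|\operatorname{tr}\big(W^2(P+U)\big)\big|\le\bar\varepsilon,\qquad
\operatorname{tr}(W^2U)\ge\frac{\|W\|_F^3}{2r}. \tag{8}
$$

*If (C1) or (C2) holds, then also $\|W\|_F^2\le8r\delta/\kappa$.*

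*Proof:* See *Appendix A*. ∎

**Lemma 2.** *There is a skew-symmetric $T$ with $\|T\|_2\le r-1$ such that $\hat E=[\Delta,T]$ and $\hat F=[T,D]$ satisfy*

$$
\|\hat E\|_F^2+\|\hat F\|_F^2\le R,\qquad
\|E-\hat E\|_F^2+\|F-\hat F\|_F^2\le2r^2\delta. \tag{9}
$$

*Proof:* See *Appendix B*. ∎

**Lemma 3.** *Let $T$ be as in Lemma 2, and let $\nu^2=\|\hat F-E\|_F^2+\|\hat E-F\|_F^2$. Then*

$$
Q\big(T+\tfrac12I\big)\le-R+3r\nu\sqrt R. \tag{10}
$$

*Proof:* See *Appendix C*. ∎

At an SOSP satisfying (C1) or (C2), Lemmas 1 and 2 give $\nu=0$. Then (7) and (10) give $0\le-R$.

## IV. Effect on the Task Loss

We next show that exact orthogonality is not obtained by sacrificing stationarity of the task loss.

**Theorem 3.** *Let $(B,A)$ be an SOSP of $L$ with $R(B,A)=0$.*

*(a) We have $B^{\mathsf T}\nabla f(M)=0$, $\nabla f(M)A^{\mathsf T}=0$, and $\|\nabla f(M)\|_2\le S s_r$.*

*(b) If the scores are distinct, then $(B,A)$ is an SOSP of $L_0$.*

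*Conversely, if an SOSP of $L_0$ has a product of rank $r$, then that product has an orthogonal factorization which is an SOSP of $L$ for every $\zeta>0$.*

*Proof:* See *Appendix E*. ∎

Part (a) is the guarantee proved in [5] for $L_0$, and we use the same test direction. Under (C1), Theorems 1 and 3 show that $L$ and $L_0$ have the same second-order stationary products among matrices with $r$ distinct positive singular values.

**Corollary 1.** *Under the hypotheses of Theorem 1, if $f$ is convex, then*

$$
f(M)-f(M')\le S s_r\|M'\|_*\qquad\text{for all }M'\in\mathbb R^{d\times\ell}. \tag{11}
$$

*If $f(M)=\frac12\|M-M_0\|_F^2$ and $\zeta>1/4$, then every SOSP of $L$ is a global minimum, and its components are $r$ leading terms of an SVD of $M_0$.*

*Proof:* Theorem 3(a) gives $\langle\nabla f(M),M\rangle=0$. By convexity, $f(M)-f(M')\le-\langle\nabla f(M),M'\rangle$, and duality of the spectral and nuclear norms gives (11).

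For the quadratic loss, $S=S_r=1$, so Theorem 1 applies. By Theorem 3(a), the row and column spaces of $M_0-M$ are orthogonal to those of $M$, and $\|M_0-M\|_2\le\sigma_r$. SVDs of $M$ and $M_0-M$ therefore combine into an SVD of $M_0$ in which the terms of $M$ come first. Global optimality follows from [16] and $R=0$. ∎

**Remark 4.** By (11), the smallest SOFT score bounds how much a convex loss can gain from an update of any rank with a given nuclear norm. If that score is zero, then $M$ is optimal for full fine-tuning of the layer.

## V. Examples

The following closed-form examples show the role of each hypothesis. In the first three, $r=2$ and $d=\ell=3$, and $2\times2$ matrices are padded with zeros as needed. We write $J=\begin{bmatrix}0&1\\1&0\end{bmatrix}$.

### A. Effects of the Second-Order Condition

Let $f(M)=\frac12\|M-(I_2+cJ)\|_F^2$ with $0<c<1$. Set $c'=c/(1+4\zeta)$ and $B=A^{\mathsf T}=(I_2+c'J)^{1/2}$. Then $E=F=c'J$, and both gradients are multiples of $c'-c+4\zeta c'=0$. The scores are $1$ and $1$, whereas the singular values are $1\pm c'$. Hence, for this fixed quadratic loss, first-order stationarity does not imply exactness at any weight.

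### B. Effects of the Factor Norms

For the same loss, let $B=\tau I_2$ and $A=\tau^{-1}(I_2+cJ)$. Then $\nabla f(M)=0$, $E=0$, and $F=2c\tau^{-2}J$. The gradient of $L$ is $O(\tau^{-3})$. In a direction $(\dot B,\dot A)$, the only possibly negative Hessian term is $4\zeta\langle F,\dot A\dot A^{\mathsf T}\rangle$, so $\nabla^2L\succeq-8\zeta c\tau^{-2}I$.

As $\tau\to\infty$, both tolerances and $R$ tend to zero. Nevertheless, both scores stay at $\sqrt{1+c^2}$, while the singular values are $1\pm c$. A bound on the score error must therefore depend on the factor norms. The example also shows that monitoring the orthogonality of $B$ alone cannot certify the scores.

### C. Effects of Repeated Singular Values

Let $f(M)=-\zeta(M_{12}+M_{21})^2$ and $B=A^{\mathsf T}=I_2$. This point is stationary for both $L$ and $L_0$. First-order variations satisfy $\dot M_{12}+\dot M_{21}=\dot E_{12}+\dot F_{12}$. The Hessian form of $L_0$ is thus $-2\zeta(\dot E_{12}+\dot F_{12})^2$, and that of $L$ is

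$$
-2\zeta(\dot E_{12}+\dot F_{12})^2+4\zeta(\dot E_{12}^2+\dot F_{12}^2)=2\zeta(\dot E_{12}-\dot F_{12})^2.
$$

The point is an SOSP of $L$ but a strict saddle of $L_0$. Distinct scores are therefore needed in Theorem 3(b).

### D. Effects of the Margin

Let $O$ be a $4\times4$ orthogonal matrix with entries $\pm\frac12$. Set $D=\Delta=I$ and

$$
E=O\operatorname{diag}(0,-1,\tfrac12,\tfrac12)O^{\mathsf T},\qquad
F=O\operatorname{diag}(-1,0,\tfrac12,\tfrac12)O^{\mathsf T}.
$$

Both matrices have zero diagonal, and $G,H\succeq0$. Moreover, $GE=FH$ and $E+H=F+G=P+U\succeq0$, yet $E\ne F$. The inequalities used to prove Lemma 1 thus stop implying $W=0$ exactly at $\kappa=0$.

This point is not an SOSP, since Lemma 2 would force $E=F=0$ when $D=\Delta=I$. The example marks the limit of our proof and does not show that the threshold in Theorem 1 is necessary.

## VI. Conclusion

We showed that the off-diagonal penalty of SOFT is exact at second-order stationary points once its weight exceeds one quarter of a non-leading eigenvalue of the task Hessian. At such points, the importance scores equal the singular values and pruning whole components by score is optimal. When the scores are distinct, the penalty introduces no new second-order stationary updates. The orthogonality guarantee degrades polynomially under approximate stationarity. For smaller weights, any exception must have rank at least four and strongly correlated components, and we do not know whether one exists.

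## Appendix A: Proof of Lemma 1

Since $E^2-F^2=\frac12(PW+WP)$, we have $\operatorname{tr}(W(E^2-F^2))=\operatorname{tr}(W^2P)$. Expanding entrywise and using (6) gives

$$
(EW)_{ii}=\tfrac12\big((W^2)_{ii}+N_{ii}\big),\qquad
(WF)_{ii}=\tfrac12\big(N_{ii}-(W^2)_{ii}\big).
$$

Therefore,

$$
\begin{aligned}
\operatorname{tr}(WN)&=\operatorname{tr}(W^2P)+\sum_i\big(g_i(EW)_{ii}-h_i(WF)_{ii}\big)\\
&=\operatorname{tr}\big(W^2(P+U)\big)+\tfrac12\sum_i(g_i-h_i)N_{ii}.
\end{aligned}
$$

Rearranging yields the identity

$$
\operatorname{tr}\big(W^2(P+U)\big)=\big\langle N,\ W-\tfrac12(D-\Delta)\big\rangle. \tag{12}
$$

Both $\|W\|_F$ and $\|W-\frac12(D-\Delta)\|_F$ are at most $\|G-H\|_F\le\Gamma=1$. The first part of (8) now follows from (5) and (12).

Let $u_i=U_{ii}$. Since $G,H\succeq0$, we have $|W_{ij}|\le\sqrt{g_ig_j}+\sqrt{h_ih_j}\le u_i+u_j$. Hence,

$$
\operatorname{tr}(W^2U)=\tfrac12\sum_{i,j}(u_i+u_j)W_{ij}^2\ge\tfrac12\sum_{i,j}|W_{ij}|^3\ge\frac{\|W\|_F^3}{2r},
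$$

where the last step is Hölder's inequality on $r^2$ entries. This proves (8).

Next, we show that either condition implies

$$
P+U\succeq\kappa U-2\bar\gamma I. \tag{13}
$$

Under (C2), this is immediate from $P+U=G+H-U$.

Under (C1), let $\eta=S_r/(4\zeta)<1$. Fix $y\in\mathbb R^r$ and put $q=A^{\mathsf T}y$. If $q\ne0$, the matrices $xq^{\mathsf T}$ with $B^{\mathsf T}x=0$ form a subspace of dimension at least $d-r\ge m-r$. By the Courant–Fischer theorem, there is a unit vector $x$ with $B^{\mathsf T}x=0$ and

$$
\nabla^2f(M)[xq^{\mathsf T},xq^{\mathsf T}]\le4\eta\|q\|_2^2=4\eta\,y^{\mathsf T}Hy.
$$

If $q=0$, any unit vector $x$ with $B^{\mathsf T}x=0$ has this property.

Along the line $(B+txy^{\mathsf T},A)$, the product is $M+txq^{\mathsf T}$ and the first Gram matrix is $G+t^2yy^{\mathsf T}$. The second derivative of $L$ at $t=0$ is thus at most $4\eta\,y^{\mathsf T}Hy+4y^{\mathsf T}Ey$. It is also at least $-4\bar\gamma\|y\|_2^2$. Applying the same argument to the other factor, we obtain

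$$
E+\eta H\succeq-\bar\gamma I,\qquad F+\eta G\succeq-\bar\gamma I.
$$

Adding these and using $G+H=P+2U$ gives $(1+\eta)P+2\eta U\succeq-2\bar\gamma I$. This implies (13) with $\kappa=(1-\eta)/(1+\eta)$.

Pairing (13) with $W^2\succeq0$ and applying (8), we find

$$
\kappa\|W\|_F^3\le4r\bar\gamma\|W\|_F^2+2r\bar\varepsilon.
$$

One of the two terms on the right is at least half of the left side. Thus $\|W\|_F\le8r\bar\gamma/\kappa$ or $\|W\|_F^3\le4r\bar\varepsilon/\kappa$. Since $\|W\|_F\le1$ and $4r/\kappa\ge1$, both cases give $\|W\|_F^2\le8r\delta/\kappa$. ∎

## Appendix B: Proof of Lemma 2

For $i\ne j$, define the planar vectors

$$
w=(E_{ij},F_{ij}),\qquad z=(g_i-g_j,\ h_i-h_j),\qquad z^\perp=(h_i-h_j,\ g_j-g_i).
$$

We first use a Jacobi rotation, as in [14]. Let $X=e_ie_j^{\mathsf T}-e_je_i^{\mathsf T}$. The curve $\theta(t)$ conjugates both Gram matrices by the same plane rotation. This preserves the sum of squares of the off-diagonal entries outside positions $(i,j)$ and $(j,i)$, so

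$$
R(\theta(t))=\text{const}+2\big\|w\cos2t+\tfrac12z\sin2t\big\|_2^2.
$$

By (7),

$$
Q(X)=2\|z\|_2^2-8\|w\|_2^2\ge-4\delta. \tag{14}
$$

Now set

$$
T_{ij}=\begin{cases}\langle w,z^\perp\rangle/\|z\|_2^2,&\|z\|_2>\|w\|_2,\\ 0,&\text{otherwise},\end{cases}
$$

and $T_{ii}=0$. Exchanging $i$ and $j$ preserves $w$ and negates $z^\perp$, so $T$ is skew-symmetric. Since $|T_{ij}|\le1$, we have $\|T\|_2\le r-1$.

The vector $\hat w=(\hat E_{ij},\hat F_{ij})$ equals $T_{ij}z^\perp$. It is either zero or the orthogonal projection of $w$ onto $z^\perp$. Hence $\|\hat w\|_2\le\|w\|_2$, which gives the first part of (9).

If $\|z\|_2\le\|w\|_2$, then (14) gives $\|w-\hat w\|_2^2=\|w\|_2^2\le2\delta/3$. Otherwise,

$$
\|w-\hat w\|_2^2=\frac{\langle w,z\rangle^2}{\|z\|_2^2}\le|\langle w,z\rangle|=|N_{ij}-N_{ji}|\le2\delta,
$$

where the first inequality uses $|\langle w,z\rangle|\le\|z\|_2^2$, and the last two steps use (6) and (5). Summing over $i\ne j$ completes the proof. ∎

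## Appendix C: Proof of Lemma 3

For $X=T+\frac12I$, the Gram matrices along $\theta(t)$ are $e^{t}e^{-tT}Ge^{tT}$ and $e^{-t}e^{-tT}He^{tT}$. The norm of the off-diagonal part of a matrix is at most the distance from that matrix to any diagonal matrix. Comparing with $e^tD$ and $e^{-t}\Delta$ gives

$$
R(\theta(t))\le e^{2t}\big\|G-e^{tT}De^{-tT}\big\|_F^2+e^{-2t}\big\|H-e^{tT}\Delta e^{-tT}\big\|_F^2. \tag{15}
$$

This holds for all real $t$, with equality at $t=0$. Therefore, $Q(X)$ is at most the coefficient of $t^2$ on the right side.

Using $[T,D]=\hat F$ and $[T,\Delta]=-\hat E$, we expand

$$
\begin{aligned}
G-e^{tT}De^{-tT}&=E-t\hat F-\tfrac{t^2}{2}[T,\hat F]+O(t^3),\\
H-e^{tT}\Delta e^{-tT}&=F+t\hat E+\tfrac{t^2}{2}[T,\hat E]+O(t^3).
\end{aligned}
$$

Substituting these and $e^{\pm2t}=1\pm2t+2t^2+O(t^3)$ into (15) yields

$$
Q(X)\le2R+\underbrace{\|\hat E\|_F^2+\|\hat F\|_F^2}_{(a)}
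-4\underbrace{\big(\langle E,\hat F\rangle+\langle F,\hat E\rangle\big)}_{(b)}
+\underbrace{\langle F,[T,\hat E]\rangle-\langle E,[T,\hat F]\rangle}_{(c)}.
$$

By (9), $(a)\le R$. By the Cauchy–Schwarz inequality, $(b)\ge R-\nu\sqrt R$. Cyclicity of the trace gives $\langle E,[T,E]\rangle=\langle F,[T,F]\rangle=0$, so

$$
(c)=\langle F,[T,\hat E-F]\rangle-\langle E,[T,\hat F-E]\rangle\le2\|T\|_2\,\nu\sqrt R.
$$

Combining the three bounds gives $Q(X)\le-R+(4+2\|T\|_2)\nu\sqrt R$. Since $4+2(r-1)\le3r$ for $r\ge2$, (10) follows. ∎

## Appendix D: Proofs of Theorems 1 and 2

*Proof of (2).* We work in the normalization of Section III-C. If $\delta>1$, the claim follows from $R\le\|G\|_F^2+\|H\|_F^2\le1$. Otherwise, (7), (10), and $\|T+\frac12I\|_2\le r$ give

$$
R\le3r\nu\sqrt R+4r^2\delta\le\tfrac12R+\tfrac92r^2\nu^2+4r^2\delta. \tag{16}
$$

Since $\hat F-E=(\hat F-F)-W$ and $\hat E-F=(\hat E-E)+W$, Lemma 2 gives

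$$
\nu^2\le4r^2\delta+4\|W\|_F^2. \tag{17}
$$

By Lemma 1, $\nu^2\le4r^2\delta+32r\delta/\kappa\le20r^2\delta/\kappa$. Substituting into (16), we obtain

$$
R\le9r^2\nu^2+8r^2\delta\le182\,r^4\delta/\kappa.
$$

Multiplying by $\Gamma^2$ and using (4) proves (2).

*Proof of (3).* For a symmetric matrix $Y$, let $\lambda(Y)$ be its vector of ordered eigenvalues. The Hoffman–Wielandt inequality [18] states that $\|\lambda(Y)-\lambda(Y')\|_2\le\|Y-Y'\|_F$ for symmetric $Y$ and $Y'$.

The numbers $\sigma_i^2$ are the eigenvalues of $H^{1/2}GH^{1/2}$, and the numbers $s_i^2$ are those of $D^{1/2}\Delta D^{1/2}$. Moreover, $H^{1/2}DH^{1/2}$ and $D^{1/2}HD^{1/2}$ have the same eigenvalues. Applying the inequality twice gives

$$
\Big(\sum_i(s_i^2-\sigma_i^2)^2\Big)^{1/2}\le\|H\|_2\|E\|_F+\|D\|_2\|F\|_F\le\Gamma\sqrt R.
$$

*Proof of Theorem 1.* Under (C1) or (C2), setting $\varepsilon=\gamma=0$ in (2) gives $R=0$.

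Suppose instead that $r\le3$. Inequalities (8), (9), (16), and (17) use neither condition, and here $\delta=0$. It therefore suffices to show that $\operatorname{tr}(W^2P)=0$. Indeed, (8) then gives $W=0$, (17) gives $\nu=0$, and (16) gives $R=0$.

Since $W$ and $P$ have zero diagonal, $\operatorname{tr}(W^2P)$ is a sum of terms $W_{ik}W_{kj}P_{ji}$ with distinct $i,j,k$. For $r=2$, there are no such terms.

For $r=3$, (5) and (6) show that the symmetric array $x_{ij}=P_{ij}W_{ij}$ satisfies

$$
x_{12}+x_{13}=x_{12}+x_{23}=x_{13}+x_{23}=0.
$$

Hence $P_{ij}W_{ij}=0$ for all $i,j$. By Lemma 2, $E=\hat E$ and $F=\hat F$. With $v_i=h_i-g_i$, this means

$$
P_{ij}=T_{ij}(v_i-v_j),\qquad W_{ij}=2T_{ij}(u_i-u_j).
$$

If $W_{ik}\ne0$, then $T_{ik}\ne0$ and $P_{ik}=0$, so $v_i=v_k$. Thus $W_{ik}W_{kj}\ne0$ implies $v_i=v_k=v_j$, and hence $P_{ji}=0$. Every term vanishes, as required.

Finally, $R=0$ means that the vectors $b_i$ are mutually orthogonal, and so are the vectors $a_i$. This gives the stated SVD. ∎

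## Appendix E: Proof of Theorem 3

A point with $R=0$ minimizes $R$, so $\nabla R=0$ there. Hence $\nabla L_0=0$, which gives the two equalities in (a).

For the norm bound, we follow [5]. Assume $\nabla f(M)\ne0$, and let $p,q$ be its leading left and right unit singular vectors. Then $B^{\mathsf T}p=0$ and $Aq=0$. For $\alpha,\beta>0$, both Gram matrices remain diagonal along the line

$$
(B-t\alpha\,pe_r^{\mathsf T},\ A+t\beta\,e_rq^{\mathsf T}).
$$

The product along this line is $M+t(\beta b_rq^{\mathsf T}-\alpha pa_r^{\mathsf T})-t^2\alpha\beta\,pq^{\mathsf T}$. The second-order condition therefore gives

$$
2\alpha\beta\|\nabla f(M)\|_2\le S(\beta^2g_r+\alpha^2h_r),
$$

where we used $p^{\mathsf T}b_r=0$. Dividing by $2\alpha\beta$ and taking the infimum over $\alpha$ and $\beta$ proves (a).

For (b), let $Y=(\dot B,\dot A)$ be any direction, and let $\mathcal JY=(\dot E,\dot F)$ be the induced first-order variation. Since $R=0$,

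$$
\nabla^2L[Y,Y]=\nabla^2L_0[Y,Y]+2\zeta\|\mathcal JY\|_F^2. \tag{18}
$$

Every point $(Be^{tX},e^{-tX}A)$ is stationary for $L_0$. Differentiating in $t$ shows that $Y_X=(BX,-XA)$ lies in the kernel of $\nabla^2L_0$. For $i<j$, this direction induces

$$
\begin{bmatrix}\dot E_{ij}\\ \dot F_{ij}\end{bmatrix}
=\begin{bmatrix}g_i&g_j\\-h_j&-h_i\end{bmatrix}
\begin{bmatrix}X_{ij}\\X_{ji}\end{bmatrix}.
$$

The determinant is $s_j^2-s_i^2\ne0$. Hence, for each $Y$, we can choose $X$ with $\mathcal J(Y+Y_X)=0$. By (18),

$$
\nabla^2L_0[Y,Y]=\nabla^2L[Y+Y_X,Y+Y_X]\ge0,
$$

which proves (b).

For the converse, any two factorizations of a rank-$r$ matrix with inner dimension $r$ are related by $(B,A)\mapsto(BZ,Z^{-1}A)$ for some invertible $Z$. This invertible linear map preserves $L_0$, and therefore its SOSPs. Choose the factorization given by an SVD. At that point $R=0$, $\nabla R=0$, and $\nabla^2R\succeq0$, so it is an SOSP of $L$. ∎

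## References

[1] E. J. Hu *et al.*, "LoRA: Low-rank adaptation of large language models," in *Proc. ICLR*, 2022.

[2] B. Kim and W. Choi, "Two-stage wireless federated LoRA fine-tuning with sparsified orthogonal updates," arXiv:2505.00333.

[3] Q. Zhang *et al.*, "Adaptive budget allocation for parameter-efficient fine-tuning," in *Proc. ICLR*, 2023.

[4] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed. Springer, 2006.

[5] W. Ha, H. Liu, and R. F. Barber, "An equivalence between stationary points for rank constraints versus low-rank factorizations," arXiv:1812.00404.

[6] J. Kim, J. Kim, and E. K. Ryu, "LoRA training provably converges to a low-rank global minimum or it fails loudly (but it probably won't fail)," in *Proc. ICML*, 2025.

[7] B. Zhang, C. Fang, X. Ma, J. Teng, and Z. Ma, "A fine-grained analysis of the LoRA fine-tuning landscape with implications for data selection," arXiv:2610.06542.

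[8] Z. Zhu, Q. Li, G. Tang, and M. B. Wakin, "Global optimality in low-rank matrix optimization," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[9] D. Kunin, J. M. Bloom, A. Goeva, and C. Seed, "Loss landscapes of regularized linear autoencoders," in *Proc. ICML*, 2019.

[10] X. Bao, J. Lucas, S. Sachdeva, and R. Grosse, "Regularized linear autoencoders recover the principal components, eventually," in *Proc. NeurIPS*, 2020.

[11] R. Oftadeh, J. Shen, Z. Wang, and D. Shell, "Eliminating the invariance on the loss landscape of linear autoencoders," in *Proc. ICML*, 2020.

[12] V. Castin, K. Nadjahi, P. Ablin, and G. Peyré, "Balanced LoRA: Removing parameter invariance to accelerate convergence," in *Proc. ICML*, 2026, arXiv:2605.31484.

[13] Y. Zhang, J. Hu, Z. Lai, L. Lin, and Z. Wen, "Retraction-free optimization over the Stiefel manifold for the LoRA fine-tuning," arXiv:2607.25299.

[14] J.-F. Cardoso and A. Souloumiac, "Jacobi angles for simultaneous diagonalization," *SIAM J. Matrix Anal. Appl.*, vol. 17, 1996.

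[15] B. Afsari and P. S. Krishnaprasad, "Some gradient based joint diagonalization methods for ICA," in *Proc. ICA*, 2004.

[16] C. Eckart and G. Young, "The approximation of one matrix by another of lower rank," *Psychometrika*, vol. 1, 1936.

[17] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, "How to escape saddle points efficiently," in *Proc. ICML*, 2017.

[18] A. J. Hoffman and H. W. Wielandt, "The variation of the spectrum of a normal matrix," *Duke Math. J.*, vol. 20, 1953.
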